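\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cvx}{\mathsf{CVX}}
\newcommand{\fin}{\mathsf{FIN}}
\newcommand{\emd}{\mathsf{EMD}}
\newcommand{\dit}{\mathsf{DIT}}

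\title{Convex flow map matching:\\ Direct training of one-step generative models by convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows and diffusions are trained by a regression that is convex in the model and needs no simulation, but they take many steps to sample.
Flow maps sample in one step, yet the known ways of learning them directly from data either minimize a nonconvex loss or follow stop-gradient updates that are not the gradient of any loss.
We show that this trade-off can be avoided.
Given any upper bound on the Lipschitz constant of the flow map, we construct a convex, simulation-free objective whose unique minimizer is exactly that map.
The objective uses one data point at a time and has no teacher, adversary or stop-gradient. Its excess value bounds the Wasserstein error.
A variant based on randomized rounding needs no regularity at all: for every distribution on the unit ball of $\R^d$, minimizing it to precision $1/\mathrm{poly}(d/\epsilon)$ yields a one-step generator with Wasserstein error $\epsilon$.
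Finally, we prove that no least-squares objective can do the same. Whatever auxiliary networks it uses, a single-sample quadratic loss needs precision $\exp(-\Omega(\epsilon^{-2}))$ already for targets supported on two points.
\end{abstract}

\section{Introduction}

Diffusion models~\cite{song21}, flow matching~\cite{lipman} and stochastic interpolants~\cite{abv} owe much of their success to their training objective.
It is an average over single data points, it is evaluated without running the model's dynamics, it is convex in the function being learned, and its excess value controls the quality of the samples.
What it learns, however, is a velocity field $b_t$, which must be integrated to produce a sample.

Boffi, Albergo and Vanden-Eijnden~\cite{fmm} developed a framework for learning instead the flow map $X_{s,t}$ of $b$, which samples in one evaluation.
If $b$ is known, this is again a convex problem, because $X_{s,t}$ solves the linear equation $\partial_sX_{s,t}+\nabla X_{s,t}\,b_s=0$.
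They asked whether this Eulerian equation can also be used to learn the map directly from data, where only a noisy label $\dot I_s$ with conditional mean $b_s$ is available~\cite[Section 3.6]{fmm}.
The two convex losses they examined have the wrong minimizers. A stop-gradient restores the correct fixed point but gives up descent, and their flow map matching loss has the correct minimizer but composes the model with itself.
To our knowledge, every later method for direct training of the flow map also gives up either convexity or descent.

We show that both can be kept. With a model $\hat X$ for the map, a model $\hat v$ for the velocity, and a constant $L$, our loss is the expectation of
\begin{equation}\label{eq:intro}
|\hat v-\dot I_s|^2+r^{\top}\big(L^2\,\Id-\nabla\hat X\,\nabla\hat X^{\top}\big)^{-1}r,
\qquad r=\partial_s\hat X+\nabla\hat X\,\hat v .
\end{equation}
The residual $r$ contains a product of the two unknowns, and the second term is not convex. The sum is nevertheless jointly convex. Our contributions are as follows.

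\begin{itemize}[leftmargin=0.2in]
\item \textbf{An exact convex objective.}
For any stochastic interpolant with a regular velocity field, the unique minimizer of~\eqref{eq:intro} is the flow map as soon as $L$ bounds its Lipschitz constant (Theorem~\ref{thm:main}).
For every $L$, minimizing out $\hat v$ gives precisely Eulerian distillation from a \emph{perfect} teacher, over maps whose Jacobian is bounded by $L$.
\item \textbf{Convergence and optimality.}
The excess loss bounds the Wasserstein error. A finite version of the loss needs a single vector-Jacobian product, and stochastic gradient descent on it converges globally for linearly parameterized models.
The penalty in~\eqref{eq:intro} is the largest one compatible with convexity, and some bound $L$ is necessary (Sections~\ref{sec:w}--\ref{sec:nec}).
\item \textbf{Arbitrary targets.}
Combining~\eqref{eq:intro} with randomized rounding gives one convex objective whose approximate minimizers are accurate one-step generators for \emph{all} distributions on the unit ball, with polynomial dependence on the dimension and the accuracy (Theorem~\ref{thm:all}).
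\item \textbf{Convex vs least squares.}
For every least-squares objective with a fixed batch size, the guaranteed error decays at best logarithmically in the optimization error (Theorem~\ref{thm:ls}). The two convex losses examined in~\cite{fmm} are of this type, so no quadratic modification of them can match our guarantee.
\end{itemize}

Throughout, convexity means convexity in the model as a function, as it does for flow matching. It does not mean convexity in the weights of a deep network.

\section{Related Work}

\paragraph{Direct training of flow maps.}
Consistency training~\cite{cm}, MeanFlow~\cite{mf} and SGFlow~\cite{sgflow} enforce the Eulerian equation through stop-gradient updates.
The objective closest to ours is Eulerian self-distillation~\cite{selfdistill}, which, without its stop-gradients, is~\eqref{eq:intro} with the matrix weight deleted. It has the correct minimizer, but its integrand is nonconvex for every constant weighting of the two terms (Proposition~\ref{prop:nec}).
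Wasserstein bounds for nonconvex direct objectives were proved under Lipschitz assumptions in~\cite{selfdistill,tvm}.
One can also solve two convex problems in sequence, by learning $b$ and then distilling the frozen result~\cite{fmm}. Our subject is a single objective, in which the velocity and the map may share all their parameters.

\paragraph{Theory of stop-gradient training.}
Shen et al.~\cite{shen} and Nath et al.~\cite{nath} recently proved that several stop-gradient dynamics converge to the flow map when run in continuous time over all functions.
The first paper also verifies that these updates are not gradients, and the second shows that their time discretization can diverge.
Because we minimize a convex loss, our guarantees survive finite steps, sampling noise, and restriction to a convex model class that does not contain the truth.

\paragraph{Convex formulations of transport.}
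In one dimension, quantile regression~\cite{koenker} learns a generator by convex minimization.
In higher dimensions, the semi-dual optimal transport problem~\cite{hutter} is convex but requires an inner optimization for each data point. Maximum likelihood for triangular maps~\cite{marzouk} is convex but gives a map that must be inverted coordinate by coordinate.
Obstructions of a different kind from ours concern one-step flows built from unpaired data~\cite{tsimpos} and the Lipschitz constants of generators of multimodal targets~\cite{salmona}.

\paragraph{Double sampling and convex relaxation.}
The obstacle found in~\cite{fmm} is the double sampling problem of reinforcement learning~\cite{baird}, which is usually addressed by a minimax problem with a learned adversary~\cite{antos,sbeed}.
We borrow the dual representation of a squared residual used there. The new point is a term that makes the adversary's best response independent of the label, so that it can be computed in closed form for each sample.
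Taking the convex hull of a bilinear constraint with a bounded factor is classical in global optimization~\cite{mccormick} and in the relaxation of fluid equations~\cite{szekelyhidi}.

\paragraph{Guarantees without regularity.}
Multistep stochastic samplers have polynomial guarantees for all bounded targets~\cite{chen}. Theorem~\ref{thm:all} is a one-step counterpart.
Its rounding is Wilson's layered multishift coupler~\cite{wilson}, and alternating exact evolution with random sampling on a grid goes back to Glimm~\cite{glimm}. Strong stochastic flow maps~\cite{ssfm} also pass the driving noise to the network.
Our lower bound is in the spirit of the polynomial method~\cite{beals}.

\section{Convex Flow Map Matching}\label{sec:theory}

The proofs for this section are in Appendix~\ref{app:a}. We write $\nabla f$ for the Jacobian matrix $(\partial_jf_i)$ and $\|\cdot\|$ for the operator norm. A \emph{$\delta$-minimizer} of a loss is a model whose loss is within $\delta$ of the infimum.

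\subsection{Interpolants and the Eulerian residual}

Let $I_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$ be a stochastic interpolant~\cite{abv}. Here $(x_0,x_1)$ is any coupling of the base $\rho_0$ and the target $\rho_1$, $z$ is an independent standard Gaussian, and the coefficients are absolutely continuous and such that $I_0=x_0$ and $I_1=x_1$. Set $\rho_t=\Law(I_t)$ and $b_t(x)=\E[\dot I_t\mid I_t=x]$. The following assumption is in force in this section only.

\begin{assumption}\label{as}
We have $\E|x_0|^2+\int_0^1\E|\dot I_t|^2dt<\infty$. The fields $b$ and $\nabla b$ are continuous on $[0,1]\times\R^d$, and $\nabla b$ is bounded.
\end{assumption}

The flow map $X_{s,t}$ of $\dot x_t=b_t(x_t)$ is then $C^1$, pushes $\rho_s$ forward to $\rho_t$, and satisfies~\cite[Sections 3.1--3.2]{fmm}
\begin{equation}\label{eq:euler}
\partial_sX_{s,t}(x)+\nabla X_{s,t}(x)\,b_s(x)=0,\qquad X_{t,t}(x)=x .
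\end{equation}
A \emph{model} is a pair of functions $\hat X_{s,t}(x)$ and $\hat v_{s,t}(x)$ with values in $\R^d$ such that $\hat X$, $\partial_s\hat X$, $\nabla\hat X$ and $\hat v$ are continuous and $\hat X_{t,t}(x)=x$. Models form an affine space.

Fix a probability measure $w$ on $[0,1]$ for the target time $t$. The uniform measure trains a two-time flow map, and the point mass at $t=1$ trains a consistency model. The Eulerian distillation loss of~\cite{fmm}, taken with the true velocity as teacher, is
\begin{equation}\label{eq:emd}
\calL_{\emd}(\hat X)=\iint\E\big[|R_{s,t}(I_s)|^2\big]\,ds\,w(dt),\qquad R_{s,t}=\partial_s\hat X_{s,t}+\nabla\hat X_{s,t}\,b_s ,
\end{equation}
where $s$ ranges over $[0,1]$. We cannot evaluate it, since $b$ is unknown. We also write
\[
\calV=\int_0^1\E\big[|\dot I_s-b_s(I_s)|^2\big]ds
\]
for the minimum of the flow matching loss, which does not depend on the model.

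\subsection{A convex objective for direct training}

Fix $L>0$. For a set $U\subseteq\R^d$ containing $0$, a vector $r\in\R^d$ and a matrix $A\in\R^{d\times d}$, define
\begin{equation}\label{eq:psi}
\Psi_U(r,A)=\sup_{u\in U}\big\{2u\cdot r+|A^\top u|^2-L^2|u|^2\big\}\in[0,\infty].
\end{equation}
Note that $\Psi_U(0,A)=0$ whenever $\|A\|\le L$. We abbreviate $\Psi=\Psi_{\R^d}$. This function equals $r^\top(L^2\Id-AA^\top)^{-1}r$ if $\|A\|<L$, and is infinite if $\|A\|>L$. The construction rests on the following identity, in which $v$, $p$, $A$ and $y$ stand for $\hat v$, $\partial_s\hat X$, $\nabla\hat X$ and the label.

\begin{lemma}[Hidden convexity]\label{lem:key}
Let $\ell_U(v,p,A;y)=|v-y|^2+\Psi_U(p+Av,A)$. Then
\begin{equation}\label{eq:key}
\ell_U(v,p,A;y)=\sup_{u\in U}\big\{|v+A^\top u-y|^2+2u\cdot(p+Ay)-L^2|u|^2\big\}.
\end{equation}
In particular, $\ell_U$ is jointly convex in $(v,p,A)$.
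\end{lemma}

The two expressions for $\ell_U$ serve different purposes. In the first, the label appears only in $|v-y|^2$, so replacing $\dot I_s$ by its conditional mean changes the expected loss by a constant. In the second, the product $Av$ has disappeared and the residual is formed with the label.

\begin{theorem}[Convex flow map matching]\label{thm:main}
Consider the objective
\begin{equation}\label{eq:cvx}
\calL_{\cvx}(\hat X,\hat v)=\iint\E\Big[|\hat v_{s,t}-\dot I_s|^2+\Psi\big(\partial_s\hat X_{s,t}+\nabla\hat X_{s,t}\,\hat v_{s,t},\,\nabla\hat X_{s,t}\big)\Big]\,ds\,w(dt),
\end{equation}
where all functions are evaluated at $I_s$.
\begin{enumerate}[label=(\roman*)]
\item For every sample $(s,t,x_0,x_1,z)$, the integrand is a convex function of $(\hat X,\hat v)$.
\item Every model satisfies $\calL_{\cvx}(\hat X,\hat v)\ge\calV+L^{-2}\calL_{\emd}(\hat X)$. If $\|\nabla\hat X_{s,t}\|\le L$ for all $s$ and all $t$ in the support of $w$, then
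\[
\min_{\hat v}\calL_{\cvx}(\hat X,\hat v)=\calV+L^{-2}\calL_{\emd}(\hat X).
\]
\item If the flow map obeys this bound, then $(X,b)$ is a global minimizer, with value $\calV$. It is unique: any minimizer has $\hat v_{s,t}=b_s$ almost everywhere under the training distribution, and for every $s$ it has $\hat X_{s,t}(x)=X_{s,t}(x)$ for $w\otimes\rho_s$-almost every $(t,x)$.
\end{enumerate}
\end{theorem}

No second network is needed. With the usual parameterization $\hat X_{s,t}(x)=x+(t-s)f_{s,t}(x)$ we may set $\hat v_{s,t}=f_{s,s}$, as in~\cite{selfdistill}. Both functions are affine in $f$, and $(X,b)$ is of this form, so~\eqref{eq:cvx} becomes an exact convex objective for the flow map alone.

The constant $L$ can be chosen before seeing the data.

\begin{corollary}[One loss for all smoothed bounded targets]\label{cor:apriori}
Let $0<\sigma\le1$ and $L=\sqrt2\,\sigma^{-1}e^{1/(2\sigma^2)}$. Let $I_t=(1-t)x_0+tx_1$ with $x_0\sim\mathsf N(0,\Id)$ independent of $x_1$. Then Theorem~\ref{thm:main}(iii) applies to every target $\rho_1=\mu*\mathsf N(0,\sigma^2\Id)$ with $\mu$ supported in the unit ball.
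\end{corollary}

This worst-case value of $L$ is exponentially large. Section~\ref{sec:all} shows how to work with a polynomial one.

\subsection{Error bounds}\label{sec:w}

The excess loss controls the error of the learned map for every $L$, including values smaller than the Lipschitz constant of $X$. Let $\hat\rho_1=\Law(\hat X_{0,1}(x_0))$.

\begin{proposition}[Wasserstein bound]\label{prop:w}
For every model and every $s\in[0,1]$,
\begin{equation}\label{eq:w}
\int\E\big[|\hat X_{s,t}(I_s)-X_{s,t}(I_s)|^2\big]\,w(dt)\le L^2\big(\calL_{\cvx}(\hat X,\hat v)-\calV\big).
\end{equation}
If $w$ is the point mass at $1$, every $\delta$-minimizer therefore satisfies
\begin{equation}\label{eq:oracle}
W_2^2(\rho_1,\hat\rho_1)\le\inf_{\|\nabla\tilde X\|\le L}\calL_{\emd}(\tilde X)+L^2\delta .
\end{equation}
\end{proposition}

The first term in~\eqref{eq:oracle} is the loss of the best $L$-Lipschitz student distilled from a perfect teacher. It vanishes when the flow map is $L$-Lipschitz.

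\subsection{A finite loss and global convergence}

Evaluating $\Psi$ requires a linear solve, and its infinite values impose a constraint. Both drawbacks disappear if $U$ is a random segment. Draw $\xi$ uniformly from the unit sphere and let $U_\xi=\{c\,\xi/L:|c|\le1\}$. Then
\begin{equation}\label{eq:fin}
\Psi_{U_\xi}(r,A)=\begin{cases}q^2/D&\text{if }|q|<D,\\ 2|q|-D&\text{otherwise,}\end{cases}
\qquad q=\frac{\xi\cdot r}{L},\quad D=1-\frac{|A^\top\xi|^2}{L^2}.
\end{equation}
Let $\calL_{\fin}$ be~\eqref{eq:cvx} with $\Psi$ replaced by $\E_\xi\Psi_{U_\xi}$. A sample of this loss needs only the gradient of the scalar $\xi\cdot\hat X_{s,t}(x)$ with respect to $(s,x)$; see Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Convex flow map matching}\label{alg}
\SetKwInput{Input}{input}\SetKwInput{Output}{output}
\Input{Interpolant $I$; distribution $w$ of target times; constant $L$.}
\Repeat{converged}{
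Sample $s$ uniformly, $t\sim w$, a pair $(I_s,\dot I_s)$, and a unit vector $\xi$.\\
Differentiate $\xi\cdot\hat X_{s,t}(x)$ at $x=I_s$ to obtain $a_0=\xi\cdot\partial_s\hat X_{s,t}$ and $a=\nabla\hat X_{s,t}^\top\xi$.\\
Set $v=\hat v_{s,t}(I_s)$, $q=(a_0+a\cdot v)/L$ and $D=1-|a|^2/L^2$.\\
Add $|v-\dot I_s|^2$ to the penalty~\eqref{eq:fin} and descend, differentiating through every term.
}
\Output{The learned map $\hat X$.}
\end{algorithm}

\begin{proposition}[Finite loss]\label{prop:fin}
Parts (i) and (iii) of Theorem~\ref{thm:main} hold for $\calL_{\fin}$. Every model with $\calE:=\calL_{\fin}(\hat X,\hat v)-\calV\le1$ satisfies, for every $s$,
\[
\int\E\big[|\hat X_{s,t}(I_s)-X_{s,t}(I_s)|\big]\,w(dt)\le L\sqrt{2d\,\calE}.
\]
\end{proposition}

For models that are affine in their parameters, such as random feature models, this gives a guarantee for the stochastic algorithm itself.

\begin{corollary}[Global convergence]\label{cor:sgd}
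Let $w$ be the point mass at $1$, and let the model be affine in a parameter $\theta$ in a Euclidean unit ball. Suppose that at every input, $\hat v$, $\partial_s\hat X/L$ and $\nabla\hat X/L$ are bounded by $M\ge1$ and $M$-Lipschitz in $\theta$, and that $\int_0^1\E|\dot I_s|^2ds\le M^2$. Run $N$ steps of projected stochastic subgradient descent on $\calL_{\fin}$, with step size $1/(6M^2\sqrt N)$ and any initialization. Then the averaged iterate satisfies
\[
\E\,W_1(\rho_1,\hat\rho_1)\le L\sqrt{2d\,\calE_N},\qquad \calE_N=\min_\theta\calL_{\fin}-\calV+\frac{24M^2}{\sqrt N},
\]
whenever $\calE_N\le1$.
\end{corollary}

\subsection{Is the Jacobian bound necessary?}\label{sec:nec}

One may ask for a stronger penalty than $\Psi$, or for one with no constant $L$. Neither exists among convex losses that enforce the Eulerian equation point by point.

\begin{proposition}[Optimality]\label{prop:nec}
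\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $g\ge0$ be such that $|v|^2+g(v,p,A)$ is convex, and $g=0$ whenever $p+Av=0$ and $\|A\|\le L$. Then $g(v,p,A)\le\Psi(p+Av,A)$ whenever $\|A\|<L$.
\item Let $\ell(h,p,A;y)\in[0,\infty]$ be convex in $(h,p,A)$, where the auxiliary variable $h$ ranges over any convex set. For a finitely supported label distribution $\nu$, put $\phi_\nu(p,A)=\inf_h\E_{y\sim\nu}\,\ell(h,p,A;y)$. Suppose that each $\phi_\nu$ has a finite minimum, attained at every solution of $p+A\,\E_\nu[y]=0$. Then each $\phi_\nu$ is constant.
\end{enumerate}
\end{proposition}

Letting $L\to\infty$ in (i) shows that $|v-y|^2+c\,|p+Av|^2$ is nonconvex for every $c>0$. Part (ii) shows that auxiliary networks do not help: a convex integrand that accepts every solution of the Eulerian equation, however steep, accepts everything.

\section{One-Step Generation for Arbitrary Targets}\label{sec:all}

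We now drop Assumption~\ref{as} and let the target $\mu$ be any probability measure on the closed unit ball $B\subset\R^d$. It may be atomic or have disconnected support, in which case no Lipschitz map generates it from a Gaussian. The proofs for this section are in Appendix~\ref{app:b}.

\subsection{Dithered flow maps}

The idea is to interrupt the flow at short intervals and round the state to a random grid. The rest of the trajectory then depends only on the grid cell, so Lipschitz constants cannot compound from one interval to the next. The grid is chosen so that rounding adds exactly Gaussian noise, which keeps every marginal available without simulation.

Fix an integer $K\ge1$. A \emph{random grid} is a collection $\omega=(\chi_i,o_i)_{i\le d}$ of independent variables, where $\chi_i$ is the norm of a standard Gaussian vector in $\R^3$ and $o_i$ is uniform on $[0,1]$. Let $Q_\omega(x)$ round each coordinate $x_i$ to the nearest point of $(2\chi_i/K)(\mathbb Z+o_i)$, breaking ties upward. The level sets of $Q_\omega$ are boxes, which we call cells. The first half of the next lemma is due to Wilson~\cite{wilson}.

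\begin{lemma}[Gaussian rounding]\label{lem:round}
For every $x\in\R^d$, we have $Q_\omega(x)-x\sim\mathsf N(0,K^{-2}\Id)$. The probability that $x$ lies within distance $\varrho$ of a cell boundary is at most $dK\varrho$.
\end{lemma}

Let $x_0\sim\mathsf N(0,\Id)$, $x_1\sim\mu$ and the random grids $\omega_1,\dots,\omega_K$ be independent. Put $t_k=k/K$. In stage $k$, which lasts from $t_{k-1}$ to $t_k$, we use the interpolant
\[
I^k_t=t\,x_1+\sigma_kx_0,\qquad \sigma_k^2=\frac1K+\frac{k-1}{K^2}.
\]
A model now consists, for $k=1,\dots,K$, of a continuous velocity $\hat v^k_t(x)$ and a prediction $F^k_t(x;\omega_k,\dots,\omega_K)\in\R^d$ of the final sample. The prediction is $C^1$ in $(t,x)$ and measurable in the grids that remain to be applied, which we omit from the notation. We fix $F^{K+1}=\Pi$, the projection onto $B$. The objective is
\begin{equation}\label{eq:dit}
\begin{aligned}
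\calL_{\dit}(F,\hat v)={}&\sum_{k=1}^K\int_{t_{k-1}}^{t_k}\E\Big[|\hat v^k_t-x_1|^2+\Psi\big(\partial_tF^k_t+\nabla F^k_t\,\hat v^k_t,\,\nabla F^k_t\big)\Big]dt\\
&+\frac K{L^2}\sum_{k=1}^K\E\Big[\big|F^k_{t_k}(I^k_{t_k})-F^{k+1}_{t_k}\big(Q_{\omega_k}(I^k_{t_k})\big)\big|^2\Big],
\end{aligned}
\end{equation}
where the functions in the first line are evaluated at $I^k_t$. An unbiased sample of~\eqref{eq:dit} uses one data point and queries the model at three inputs, none of which depends on the model. New samples are produced by the single evaluation
\[
\hat G=F^1_0(\sigma_1x_0;\omega_1,\dots,\omega_K).
\]

\begin{theorem}[Convex one-step training for every bounded target]\label{thm:all}
Each sample of~\eqref{eq:dit} is convex in $(F,\hat v)$. For every probability measure $\mu$ on $B$, every $\delta$-minimizer satisfies
\begin{equation}\label{eq:all}
W_2\big(\mu,\Law(\hat G)\big)\le\sqrt{\frac{2d}K}+\sqrt{\frac{12\,dK^3}L+2L^2\delta}.
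\end{equation}
In particular, for $\epsilon\in(0,1]$ the error is at most $\epsilon$ if
\[
K=\lceil8d/\epsilon^2\rceil,\qquad L=96\,dK^3/\epsilon^2,\qquad \delta=\epsilon^2/(16L^2)=\Omega(\epsilon^{18}d^{-8}).
\]
If $\Psi$ is replaced by the finite penalty $\E_\xi\Psi_{U_\xi}$, the loss remains convex, and its $\delta$-minimizers satisfy
\[
W_1\big(\mu,\Law(\hat G)\big)\le\sqrt{\frac{2d}K}+\sqrt{\frac{18\,d^2K^3}L+3dL^2\delta}
\]
provided that $\delta+6dK^3/L^3\le1$.
\end{theorem}

The objective depends only on $d$ and $\epsilon$. We have not tried to optimize the exponents.

\subsection{Convex or least squares?}

Flow matching is a least-squares problem, and so are the two direct losses shown to fail in~\cite[Section 3.6 and Appendix C.1]{fmm}. Could a better designed quadratic loss achieve Theorem~\ref{thm:all}? We answer this under a deliberately broad definition.

\begin{definition}\label{def:ls}
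A least-squares objective with batch size $n$ consists of a real vector space $\mathcal F$ of models, an affine map $f\mapsto G_f$ into the $\R^d$-valued random variables on a probability space of seeds, and a loss
\[
\calL_\mu(f)=\E_{\mathbf x\sim\mu^{\otimes n}}\big[\|T_{\mathbf x}f-y_{\mathbf x}\|^2_{H_{\mathbf x}}\big].
\]
For each batch $\mathbf x\in B^n$, $H_{\mathbf x}$ is a real Hilbert space, $T_{\mathbf x}:\mathcal F\to H_{\mathbf x}$ is linear, and $\|y_{\mathbf x}\|\le1$. None of these objects depends on $\mu$.
\end{definition}

The norm of $H_{\mathbf x}$ absorbs any averaging over times and noise, and any weights. The model may contain auxiliary networks, and $T_{\mathbf x}$ may involve derivatives, integrals and minibatch couplings. The bound on $y_{\mathbf x}$ only fixes the scale of the loss at $f=0$; for comparison, \eqref{eq:dit} is at most $1+K/L^2$ at the zero model. That $G_f$ is affine expresses one-step generation: the sample is an output of the network, such as $x_0+f_{0,1}(x_0)$. Flow matching escapes the definition because it integrates an ODE.

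\begin{theorem}[Least squares needs exponential precision]\label{thm:ls}
Fix a least-squares objective with batch size $n$, a precision $\delta\in(0,1]$, and $m\in\{1,2\}$. There are a target $\mu$ supported on $\{e_1,-e_1\}$ and a $\delta$-minimizer $f$ of $\calL_\mu$ such that
\[
W_m^m\big(\mu,\Law(G_f)\big)\ge\frac1{700\,n\,\lceil\log_4(13/\delta)\rceil}.
\]
\end{theorem}

To guarantee $W_2\le\epsilon$, a least-squares objective thus needs $\delta\le52\cdot4^{-1/(700n\epsilon^2)}$. At $n=1$ this is an exponential separation from Theorem~\ref{thm:all}. The proof identifies the cause. Some near-minimizer depends on the weights of the two modes like a low-degree polynomial, and such a polynomial cannot move a seed from one mode to the other without spending time away from both.

\section{Conclusion}

Flow maps can be learned directly from data by minimizing one convex, simulation-free loss. The loss differs from Eulerian self-distillation only by a Jacobian-dependent weight, and it cannot be replaced by a quadratic one without an exponential loss of precision. With randomized rounding it yields one-step generators for all bounded targets under polynomial error bounds.

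These results are theoretical, and we report no experiments. They do not say how large a network must be to reach a small excess loss, and the convergence guarantee covers only models that are affine in their parameters. Whether the weight in~\eqref{eq:intro} stabilizes the training of deep networks, and how $L$ should be chosen in practice, remain open.

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For each $u$, expanding the square gives
\[
|v+A^\top u-y|^2+2u\cdot(p+Ay)=|v-y|^2+2u\cdot(p+Av)+|A^\top u|^2 .
\]
Subtracting $L^2|u|^2$ and taking the supremum over $U$ yields~\eqref{eq:key}. For fixed $u$ and $y$, the expression in braces in~\eqref{eq:key} is the squared norm of an affine function of $(v,p,A)$ plus an affine function. A supremum of convex functions is convex.
\end{proof}

We record three facts for later use. First, $\Psi_U$ does not involve the label. Hence, if $v$, $p$ and $A$ are functions of $I_s$ and of variables independent of the interpolant, conditioning gives
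\begin{equation}\label{eq:tower}
\E\,\ell_U(v,p,A;\dot I_s)=\E\,\ell_U\big(v,p,A;b_s(I_s)\big)+\E|\dot I_s-b_s(I_s)|^2 .
\end{equation}
Second, let $R=p+Ab$. Dropping the first term in braces in~\eqref{eq:key} and maximizing over $u$ gives
\begin{equation}\label{eq:lower}
\ell_{\R^d}(v,p,A;b)\ge\frac{|R|^2}{L^2},\qquad
\ell_{U_\xi}(v,p,A;b)\ge\mathsf h\Big(\frac{\xi\cdot R}L\Big),\qquad \mathsf h(q):=\max_{|c|\le1}(2cq-c^2).
\end{equation}
Third, let $x_\tau=X_{s,\tau}(I_s)$, which has law $\rho_\tau$. The chain rule gives $\frac d{d\tau}\hat X_{\tau,t}(x_\tau)=R_{\tau,t}(x_\tau)$. Since $\hat X_{t,t}(x_t)=x_t$,
\begin{equation}\label{eq:char}
X_{s,t}(I_s)-\hat X_{s,t}(I_s)=\int_s^tR_{\tau,t}(x_\tau)\,d\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:w}]
For a fixed sample, the triple $(\hat v_{s,t},\partial_s\hat X_{s,t},\nabla\hat X_{s,t})(I_s)$ is an affine function of the model. Thus (i) follows from Lemma~\ref{lem:key}.

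The inequality in (ii) follows by integrating~\eqref{eq:tower} and~\eqref{eq:lower}. For the equality, take $\hat v_{s,t}=b_s-L^{-2}\nabla\hat X_{s,t}^\top R_{s,t}$, which is continuous. With $u_0=R/L^2$ we have $v-b=-A^\top u_0$, so~\eqref{eq:key} becomes
\[
\ell_{\R^d}(v,p,A;b)=\frac{|R|^2}{L^2}+\sup_u\big\{|A^\top(u-u_0)|^2-L^2|u-u_0|^2\big\}.
\]
The supremum is zero when $\|A\|\le L$. This proves (ii).

By~\eqref{eq:char}, the Cauchy--Schwarz inequality and $|t-s|\le1$, the left side of~\eqref{eq:w} is at most $\calL_{\emd}(\hat X)$. Together with (ii), this proves~\eqref{eq:w}. Now let $w$ be the point mass at $1$ and $s=0$. The left side of~\eqref{eq:w} is then the cost of a coupling of $\rho_1$ and $\hat\rho_1$. By the equality in (ii), a $\delta$-minimizer has $\calL_{\cvx}-\calV\le L^{-2}\calL_{\emd}(\tilde X)+\delta$ for every $\tilde X$ with $\|\nabla\tilde X\|\le L$. This proves~\eqref{eq:oracle}.

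For (iii), the penalty vanishes at $(X,b)$ by~\eqref{eq:euler} and the Jacobian bound. So $\calL_{\cvx}(X,b)=\calV$, which is the minimum by (ii). At any minimizer, \eqref{eq:tower} and $\Psi\ge0$ force $\hat v=b$ almost everywhere, and~\eqref{eq:w} forces $\hat X=X$ in the stated sense.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apriori}]
Write $x_1=a+\sigma z'$, with $a\sim\mu$ and $z'$ an independent standard Gaussian. Then $I_t=ta+g_t$, where $g_t=(1-t)x_0+t\sigma z'$ has covariance $\kappa_t^2\Id$ with $\kappa_t^2=(1-t)^2+\sigma^2t^2$. Gaussian conditioning gives $\E[\dot g_t\mid g_t,a]=(\dot\kappa_t/\kappa_t)g_t$. Let $\lambda_t=t/\kappa_t$, which increases from $0$ to $1/\sigma$. Then
\[
b_t(x)=\frac{\dot\kappa_t}{\kappa_t}x+\kappa_t\dot\lambda_t\,\E[a\mid I_t=x],\qquad
\nabla b_t(x)=\frac{\dot\kappa_t}{\kappa_t}\Id+\lambda_t\dot\lambda_t\Cov(a\mid I_t=x).
\]
The second formula follows by differentiating the posterior of $a$, which is proportional to $\exp\big((t\,a\cdot x-t^2|a|^2/2)/\kappa_t^2\big)\mu(da)$. The covariance lies between $0$ and $\Id$, so Assumption~\ref{as} holds. Gr\"onwall's inequality bounds $\|\nabla X_{s,t}\|$ by $(\kappa_t/\kappa_s)e^{(\lambda_t^2-\lambda_s^2)/2}$ for $s\le t$, and by $\kappa_t/\kappa_s$ for $s\ge t$. Since $\sigma/\sqrt2\le\kappa_t\le1$, both bounds are at most $L$.
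\end{proof}

\begin{lemma}\label{lem:huber}
Let $R$ be a random vector independent of $\xi$. If $\E\,\mathsf h(\xi\cdot R/L)\le\calE\le1$, then $\E|R|\le L\sqrt{2d\,\calE}$.
\end{lemma}

\begin{proof}
By letting $\calE\downarrow0$, it suffices to treat $\calE>0$. We have $\mathsf h(q)\ge2c|q|-c^2$ with $c=\sqrt\calE$, so $\E|\xi\cdot R|\le L\sqrt\calE$. If $g$ is a standard Gaussian in $\R^d$, then $\E|\xi_1|=\E|g_1|/\E|g|\ge\sqrt{2/(\pi d)}\ge1/\sqrt{2d}$. By rotation invariance, $\E|\xi\cdot R|\ge\E|R|/\sqrt{2d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fin}]
Formula~\eqref{eq:fin} is the value of $\max_{|c|\le1}(2cq-c^2D)$. Convexity is Lemma~\ref{lem:key}. Let $R=R_{\tau,t}(I_\tau)$ with $\tau$ uniform and $t\sim w$. By~\eqref{eq:tower} and~\eqref{eq:lower}, $\E\,\mathsf h(\xi\cdot R/L)\le\calE$. Lemma~\ref{lem:huber} and~\eqref{eq:char} give the error bound. Part (iii) follows as before, because $\Psi_{U_\xi}$ is nonnegative and vanishes when $r=0$ and $\|A\|\le L$.
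\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Put $\bar p=p/L$ and $\bar A=A/L$. The sample loss is the maximum over $|c|\le1$ of
\[
|v-y|^2+2c\,\xi\cdot(\bar p+\bar Av)+c^2\big(|\bar A^\top\xi|^2-1\big).
\]
Each of these functions is convex in $\theta$, by the proof of Lemma~\ref{lem:key}. Its gradient at a maximizing $c$ is therefore a subgradient of the sample loss. This gradient has norm at most
\[
2M(M+|y|)+2M+4M^2+2M^2\le10M^2+2M|y|,
\]
so its second moment is at most $\Gamma^2$, where $\Gamma=12M^2$. Let $\theta_*$ be a minimizer and $\eta=2/(\Gamma\sqrt N)$ the step size. Projection onto the ball is a contraction, so
\[
\E|\theta_{i+1}-\theta_*|^2\le\E|\theta_i-\theta_*|^2-2\eta\,\E\big[\calL_{\fin}(\theta_i)-\calL_{\fin}(\theta_*)\big]+\eta^2\Gamma^2 .
\]
Sum over $i=1,\dots,N$ and use $|\theta_1-\theta_*|\le2$ and convexity. The average $\bar\theta$ of $\theta_1,\dots,\theta_N$ then satisfies $\E\calL_{\fin}(\bar\theta)\le\calL_{\fin}(\theta_*)+2\Gamma/\sqrt N=\calV+\calE_N$. We conclude as in Proposition~\ref{prop:fin}, including the randomness of $\bar\theta$ in $R$.
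\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(i) Fix $(v,p,A)$ with $\|A\|<L$. In a singular value decomposition of $A$, replace each singular value by an independent $\{-L,L\}$-valued variable with that value as its mean. This gives a finitely supported random matrix $\mathsf A$ with $\E\mathsf A=A$ and $\mathsf A\mathsf A^\top=L^2\Id$. Set
\[
r=p+Av,\qquad u=(L^2\Id-AA^\top)^{-1}r,\qquad \mathsf v=v-(\mathsf A-A)^\top u,\qquad \mathsf p=-\mathsf A\mathsf v .
\]
Then $\E\mathsf v=v$ and $\E\mathsf p=-Av+(L^2\Id-AA^\top)u=p$. Moreover, $g(\mathsf v,\mathsf p,\mathsf A)=0$. Jensen's inequality gives
\[
|v|^2+g(v,p,A)\le\E|\mathsf v|^2=|v|^2+u^\top(L^2\Id-AA^\top)u=|v|^2+\Psi(r,A).
\]

(ii) Fix $\nu$. The function $\phi_\nu$ is convex, being a partial infimum of a convex function, and it is minimized at $(0,0)$. Given $b'\in\R^d$, let $\nu'$ be the equal mixture of $\nu$ and a point mass, placed so that $\nu'$ has mean $b'$. Since $\ell\ge0$, we have $\phi_\nu\le2\phi_{\nu'}$. Thus $\phi_\nu$ is bounded above on the linear space $\{(p,A):p+Ab'=0\}$. A convex function bounded above on a linear space is constant there, so $\phi_\nu$ is minimal on this space. As $b'$ varies, these spaces cover all $(p,A)$ with $A$ invertible. Any $(p,A)$ is the midpoint of two such points, namely $(p,A\pm c\,\Id)$ for large $c$. By convexity, $\phi_\nu$ is minimal everywhere.
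\end{proof}

\section{Proofs for Section~\ref{sec:all}}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The coordinates of $Q_\omega(x)-x$ are independent. Given $\chi_i$, the $i$th one is uniform on $[-\chi_i/K,\chi_i/K]$. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$, so its product with an independent $\chi_i$ is a standard Gaussian. This proves the first claim.

Given $\chi_i$, the probability that $x_i$ is within $\varrho$ of an endpoint of its rounding interval is at most $K\varrho/\chi_i$. Since $\E[1/\chi_i]=\sqrt{2/\pi}\le1$, a union bound proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The integrand in the first line of~\eqref{eq:dit} is convex by Lemma~\ref{lem:key}. The one in the second line is the squared norm of an affine function of $F$.

\emph{Step 1: an exact sampler.}
Let $b^k_t(x)=\E[x_1\mid I^k_t=x]$. This is the mean of the probability measure proportional to $\exp\big((t\,a\cdot x-t^2|a|^2/2)/\sigma_k^2\big)\mu(da)$. It is smooth in $(t,x)$, and
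\[
\|\nabla b^k_t(x)\|=\frac t{\sigma_k^2}\,\big\|\Cov(x_1\mid I_t^k=x)\big\|\le K .
\]
Its flow $X^k_{s,t}$ therefore transports $\Law(I^k_s)$ to $\Law(I^k_t)$. Since a stage has length $1/K$, this flow is $e$-Lipschitz for $s,t\in[t_{k-1},t_k]$. Define
\[
Y^1_0=\sigma_1x_0,\qquad Y^k_t=X^k_{t_{k-1},t}(Y^k_{t_{k-1}}),\qquad Y^{k+1}_{t_k}=Q_{\omega_k}(Y^k_{t_k}).
\]
The variable $Y^k_t$ is independent of $\omega_k,\dots,\omega_K$. By Lemma~\ref{lem:round}, the $k$th rounding adds a $\mathsf N(0,K^{-2}\Id)$ vector that is independent of $Y^k_{t_k}$. Since $\sigma_{k+1}^2=\sigma_k^2+K^{-2}$, induction on $k$ gives
\begin{equation}\label{eq:law}
\Law(Y^k_t,\omega_k,\dots,\omega_K)=\Law(I^k_t,\omega_k,\dots,\omega_K),
\end{equation}
and $Y^{K+1}_1$ has the law of $x_1+\sqrt{2/K}\,x_0$. Put $G=\Pi(Y^{K+1}_1)$. The projection $\Pi$ is $1$-Lipschitz and fixes $B$, so
\begin{equation}\label{eq:smooth}
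W_2(\mu,\Law(G))\le\sqrt{2d/K}.
\end{equation}

\emph{Step 2: the excess loss controls $G-\hat G$.}
Let $\calV_K=\sum_k\int_{t_{k-1}}^{t_k}\E|x_1-b^k_t(I^k_t)|^2dt$. Write the first line of~\eqref{eq:dit} as $\calV_K+\calE_1$ and the second as $\calE_2$, and set $\calE=\calE_1+\calE_2$. Define
\[
R^k_t=\partial_tF^k_t+\nabla F^k_t\,b^k_t,\qquad J_k=F^k_{t_k}-F^{k+1}_{t_k}\circ Q_{\omega_k}.
\]
Both depend only on the position and on $\omega_k,\dots,\omega_K$. Hence~\eqref{eq:tower}, \eqref{eq:lower} and~\eqref{eq:law} give
\[
\sum_k\int_{t_{k-1}}^{t_k}\E|R^k_t(Y^k_t)|^2dt\le L^2\calE_1,\qquad K\sum_k\E|J_k(Y^k_{t_k})|^2=L^2\calE_2 .
\]
Applying the chain rule in each stage and telescoping,
\begin{equation}\label{eq:tele}
G-\hat G=\sum_k\int_{t_{k-1}}^{t_k}R^k_t(Y^k_t)\,dt-\sum_kJ_k(Y^k_{t_k}).
\end{equation}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cal2}
\big(\E|G-\hat G|^2\big)^{1/2}\le L\sqrt{\calE_1}+L\sqrt{\calE_2}\le L\sqrt{2\calE}.
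\end{equation}
For the finite penalty, apply Lemma~\ref{lem:huber} to $R^k_t(Y^k_t)$ with $t$ uniform on $[0,1]$. If $\calE\le1$, then~\eqref{eq:tele} gives
\begin{equation}\label{eq:cal1}
\E|G-\hat G|\le L\sqrt{2d\,\calE_1}+L\sqrt{\calE_2}\le L\sqrt{3d\,\calE}.
\end{equation}

\emph{Step 3: some model has small excess loss.}
Let $\varrho=6/L$, and let $D_\omega(x)$ be the distance from $x$ to the cell boundaries of $\omega$. Let $\varphi$ be $0$ on $[0,\varrho/4]$, $1$ on $[3\varrho/4,\infty)$, and linear in between. Let $\zeta_\omega$ be the convolution of $\varphi\circ D_\omega$ with a fixed smooth probability density supported in the ball of radius $\varrho/8$. Then $\zeta_\omega$ is smooth, measurable in $\omega$, and takes values in $[0,1]$. It satisfies $|\nabla\zeta_\omega|\le2/\varrho$, vanishes where $D_\omega\le\varrho/8$, and equals $1$ where $D_\omega\ge\varrho$.

Take $\hat v^k=b^k$. Starting from $F^{K+1}=\Pi$, define backward in $k$
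\[
F^k_{t_k}(x)=\zeta_{\omega_k}(x)\,F^{k+1}_{t_k}\big(Q_{\omega_k}(x)\big),\qquad F^k_t=F^k_{t_k}\circ X^k_{t,t_k}.
\]
By induction, $F^k$ depends only on the grids $\omega_k,\dots,\omega_K$, and $|F^k|\le1$. The factor $F^{k+1}_{t_k}\circ Q_{\omega_k}$ is constant on each cell, and $\zeta_{\omega_k}$ vanishes near the cell boundaries. Thus $F^k_{t_k}$ is smooth and $\|\nabla F^k_{t_k}\|\le2/\varrho$, whatever the Lipschitz constant of $F^{k+1}$. It follows that $\|\nabla F^k_t\|\le2e/\varrho<L$.

By~\eqref{eq:euler} we have $R^k_t=0$, so either penalty vanishes and $\calE_1=0$. Also $|J_k|\le1$, and $J_k=0$ where $D_{\omega_k}\ge\varrho$. Lemma~\ref{lem:round} gives $\E|J_k(I^k_{t_k})|^2\le dK\varrho=6dK/L$. For this model, then, $\calE\le6dK^3/L^3$.

\emph{Step 4: conclusion.}
By Step 3, every $\delta$-minimizer has $\calE\le\delta+6dK^3/L^3$. Inserting this in~\eqref{eq:cal2} or~\eqref{eq:cal1} and adding~\eqref{eq:smooth} proves the two error bounds. For the stated parameters, $2d/K\le\epsilon^2/4$ and $12dK^3/L=2L^2\delta=\epsilon^2/8$, so the right side of~\eqref{eq:all} is at most $\epsilon$.
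\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $k=\lceil\log_4(13/\delta)\rceil$. For $\lambda\in(-1,1)$, let $\mu_\lambda$ put mass $(1\pm\lambda)/2$ on $\pm e_1$.

\emph{Step 1: a polynomial path of $\delta$-minimizers.}
Identify a batch with its sign vector $\varsigma\in\{\pm1\}^n$. Let $H=\bigoplus_\varsigma H_\varsigma$, with squared norm $2^{-n}\sum_\varsigma\|\cdot\|^2_{H_\varsigma}$. Put $Tf=(T_\varsigma f)_\varsigma$ and $y=(y_\varsigma)_\varsigma$, so that $\|y\|\le1$. Let $D_\lambda$ multiply the component $\varsigma$ by $\prod_i(1+\lambda\varsigma_i)$. Then
\[
\calL_{\mu_\lambda}(f)=\langle Tf-y,D_\lambda(Tf-y)\rangle .
\]
Let $V$ be the closure of $T\mathcal F$, and let $P$ be the orthogonal projection onto $V$. Complexify these spaces. For complex $\lambda$ with $|\lambda|\le1/(3n)$,
\[
\|D_\lambda-\Id\|\le(1+|\lambda|)^n-1\le e^{1/3}-1<2/5 .
\]
By the Neumann series, $u_\lambda=(PD_\lambda|_V)^{-1}PD_\lambda y$ is holomorphic near this disc, and $\|u_\lambda\|\le7/3$ on it. Its Taylor coefficients $u^{(j)}\in V$ at $0$ are real, and Cauchy's estimate gives $\|u^{(j)}\|\le\frac73(3n)^j$. For real $\lambda$ in the disc, $D_\lambda(u_\lambda-y)$ is orthogonal to $V$. Hence
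\begin{equation}\label{eq:excess}
\calL_{\mu_\lambda}(f)-\inf\calL_{\mu_\lambda}=\langle Tf-u_\lambda,D_\lambda(Tf-u_\lambda)\rangle\le\tfrac75\|Tf-u_\lambda\|^2 .
\end{equation}
Choose $f^{(0)},\dots,f^{(k)}\in\mathcal F$ with $\sum_j\|Tf^{(j)}-u^{(j)}\|\le\frac23\,2^{-k}$, and set $f_\lambda=\sum_{j\le k}\lambda^jf^{(j)}$. For real $|\lambda|\le1/(6n)$, the terms of the Taylor series beyond degree $k$ have total norm at most $\frac73\,2^{-k}$. So $\|Tf_\lambda-u_\lambda\|\le3\cdot2^{-k}$, and by~\eqref{eq:excess} the excess loss of $f_\lambda$ is at most $13\cdot4^{-k}\le\delta$.

\emph{Step 2: many seeds change mode along the path.}
Let
\[
\Delta=\sup_{|\lambda|\le1/(6n)}W_m^m\big(\mu_\lambda,\Law(G_{f_\lambda})\big).
\]
It suffices to show that $\Delta>1/(700nk)$, so we may assume that $\Delta\le1/(24n)$. Put $\lambda(\phi)=\cos\phi/(6n)$ and $S(\phi)=e_1\cdot G_{f_{\lambda(\phi)}}$. Since $f\mapsto G_f$ is affine, $S$ is a random real trigonometric polynomial of degree at most $k$.

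For every $\phi$, coupling the generator with $\mu_{\lambda(\phi)}$ shows that
\begin{equation}\label{eq:two}
\E\big[\operatorname{dist}(S(\phi),\{\pm1\})^m\big]\le\Delta,\qquad \Big|\Prob(S(\phi)>0)-\frac{1+\lambda(\phi)}2\Big|\le\Delta .
\end{equation}
The second bound holds because pairing $S>0$ with $-e_1$, or $S\le0$ with $e_1$, costs at least $1$. The event $\Omega_0=\{S(0)>0\ge S(\pi)\}$ therefore has probability at least $1/(6n)-2\Delta\ge1/(12n)$.

\emph{Step 3: changing mode takes time.}
On $\Omega_0$, the polynomial $S$ has a zero. Let $S_*=\max|S|$. Bernstein's inequality for trigonometric polynomials gives $|S'|\le kS_*$. If $S_*\le2$, then $|S|\le1/2$ within distance $1/(4k)$ of the zero. If $S_*>2$, then $|S|\ge3S_*/4>3/2$ within distance $1/(4k)$ of a maximizer of $|S|$. In both cases, $\operatorname{dist}(S,\{\pm1\})^m\ge1/4$ on an arc of length $1/(2k)$. Integrating the first bound in~\eqref{eq:two} over a period gives
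\[
2\pi\Delta\ge\frac{\Prob(\Omega_0)}{8k}\ge\frac1{96\,nk}.
\]
Since $192\pi<700$, we obtain $\Delta>1/(700nk)$.
\end{proof}

\end{document}
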